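\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\grad}{\nabla_{\delta,h}}
\newcommand{\Prob}{\mathcal{P}}

\title{A Short, Elementary Error Analysis of the\\
Amplitude-Correcting Gradient Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The brightness of an X-ray free electron laser changes while its optics are being
aligned, which spoils ordinary finite differences. Breckling et al.\ corrected for
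this by returning to the center of the stencil between samples, and stated two
error estimates for the resulting gradient. We give short proofs of their
inequalities for smooth data and any stencil whose directions span the search
space. The noise-free estimate follows from a three-term identity. Its constant is
explicit, and is uniform in the admissible step sizes when the directions sum to
zero. The estimates for their Gaussian noise sum follow, in a stronger and
dimension-free form, from one variance count and the convexity of the exponential.
One clause of the original statement has to be corrected: that sum differs from
the noise in the regression gradient by a matrix factor. We also prove the
corrected bounds for the regression noise.

\medskip\noindent
\textbf{Keywords} Gradient Estimation $\cdot$ Finite Differences $\cdot$
Drift Correction $\cdot$ X-ray Optics
\end{abstract}

\section{Introduction}\label{sec:intro}

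A compound refractive lens is aligned to an X-ray beam by adjusting four motors
until the transmitted light is brightest. At a synchrotron, this search can be
automated with a simplex method \cite{Breckling22a}. At an X-ray free electron
laser, the source intensity varies between one reading and the next. A difference
of two readings then mixes the effect of the motors with that of the source.

In mathematical terms, one wants the gradient of a transmission function $f$, but
observes only $G(\bx,t)=T(t)f(\bx)+\varsigma(t)$, where $T$ is the intensity and
$\varsigma$ is noise. Breckling et al.\ \cite{Breckling22} sample $N$ antipodal
pairs on a sphere of radius $\delta$, taking one reading every $h$ units of time.
Every other reading is taken at the center and serves as a baseline. Their
Theorem~1 bounds the noise-free error by $C^*(h+\delta^2)$ when $h^3<\delta$.
Their Theorem~2, which they call the main result, bounds the contribution of the
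noise in expectation and with high probability. The argument in
\cite{Breckling22}, the only one we know of, starts from a four-term expansion for
a single direction. It then passes through a second, uncorrected regression
gradient, estimates the operator norm of a covariance matrix, and imports a
concentration theorem for Gaussian vectors.

Both halves of the scheme have close relatives. For steady intensity, the estimate
is the generalized centred simplex gradient of Hare, Jarry-Bolduc, and Planiden
\cite{Hare20}. We treat the regression as in their Proposition~2.10 and
Theorem~3.3. Steady central differences are also analyzed along random directions
in \cite{Berahas19}, and along spherical designs in \cite{Farzin26}. Cancelling
polynomial drift by differencing alternating readings is an established practice
in metrology. We take that point of view from Swanson and Schlamminger
\cite{Swanson10}, who also note that combining filter outputs of opposite sign
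removes one more order of drift. Finally, it is classical that the second moment
of a Gaussian vector controls the tail of its norm \cite[Section~3.1]{LT91}. The
convexity step by which we derive this is also standard; it is used, for example,
in \cite{NJLS09}.

In this paper we use these ideas to shorten the analysis. For the noise-free
estimate, we split the signal into a function of position, a function of time, and
a product of two small factors. The stencil acts on each part in an evident way.
For the noise, we add up the squared weights of the readings and apply Jensen's
inequality. The two proofs need no auxiliary gradient estimate, covariance matrix,
or concentration theorem.

The shorter argument also settles two points about the original statements. First,
\cite{Breckling22} allows $C^*$ to depend on $\delta$ and $h$. We show that this
dependence can be removed, for all smooth data, exactly when the sampling
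directions sum to zero. Second, Theorem~2 of \cite{Breckling22} identifies the
noise in the regression gradient with an explicit sum, and then bounds the sum. We
prove both bounds for that sum. The identification itself is false in dimension
$n\ge2$, and for $n\ge4$ the regression noise violates the stated tail bound. We
give the correct identity and the rescaled bounds that go with it.

Section~\ref{sec:scheme} describes the scheme and states the two theorems.
Section~\ref{sec:demos} takes up the two points just mentioned, and is not needed
for either theorem. Section~\ref{sec:conclusions} concludes, and the proofs are
collected in Appendix~\ref{sec:proofs}.

\section{Formulating the Differencing Scheme}\label{sec:scheme}

Fix $\delta,h>0$, and let $\Omega\subset\R^n$ be an open set containing the closed
ball $\mathcal{B}$ of radius $\delta$ about $\bx_c$. Let $\be_1,\dots,\be_N$ be
unit vectors that span $\R^n$, with $N>n$, and put
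\[
  \bS=\frac1N\sum_{k=1}^N\be_k\be_k^T,\qquad
  \kappa=\|\bS^{-1}\|,\qquad
  \bar\be=\frac1N\sum_{k=1}^N\be_k .
\]
Norms are Euclidean for vectors and spectral for matrices. Since $\bS$ has trace
one, $\kappa\ge n$, with equality for an isotropic stencil $\bS=\mathbf{I}/n$. The
sampling in \cite{Breckling22} is required to be ``unbiased'' and
``quasi-uniform,'' but these terms are not defined there. We assume only that the
directions span, without which the regression below has no unique solution.

Readings are taken at the times $t_j=t_0+jh$, for $1\le j\le 4N+1$, in the window
\[
  \mathcal{T}=[t_0,t_0+\tau],\qquad \tau=(4N+1)h .
\]
For $f\in\mathcal{C}^3(\Omega)$ and $T\in\mathcal{C}^4(\mathcal{T})$, the clean
and noisy signals are
\[
  F(\bx,t)=T(t)f(\bx),\qquad G(\bx,t)=F(\bx,t)+\varsigma(t),
\]
where the $\varsigma_j=\varsigma(t_j)$ are independent $\mathcal{N}(0,\sigma^2)$
variables and $\sigma>0$. Write $f^c=f(\bx_c)$. Choose constants such that
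\[
  \|\nabla f\|\le L_1,\qquad |(\be\cdot\nabla)^3f|\le L_3,\qquad
  |T'|\le M_1,\qquad |T^{(4)}|\le M_4
\]
on $\mathcal{B}$ and $\mathcal{T}$, for all unit vectors $\be$. The mean intensity
$\mu>0$ is assumed known. It may be the average of $T$ over $\mathcal{T}$ or over
the sampling times. In either case it is a value of $T$, so $|T-\mu|\le M_1\tau$
on $\mathcal{T}$.

\subsection{The Estimate and Its Errors}

\begin{definition}[Amplitude-Correcting Gradient \cite{Breckling22}]\label{def:grad}
Let $G_j$ be the reading at time $t_j$. It is taken at $\bx_c$ for odd $j$, at
$\bx_c+\delta\be_k$ for $j=4k-2$, and at $\bx_c-\delta\be_k$ for $j=4k$. For even
$j$, form the corrected reading
\[
  y_j=\frac1\mu\Big(G_j-\frac{G_{j-1}+G_{j+1}}2\Big).
\]
Then $\grad G$ is the slope of the least-squares affine fit to these $2N$ values
at their sampling positions. The same rule defines $\grad F$.
\end{definition}

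The displacements $\pm\delta\be_k$ sum to zero, so the intercept drops out of the
normal equations for the slope. These read
$2N\delta^2\,\bS\,\grad G=\delta\sum_k(y_{4k-2}-y_{4k})\be_k$, that is,
\begin{equation}\label{eq:formula}
  \grad G=\bS^{-1}\,\frac1N\sum_{k=1}^N(D_kG)\,\be_k,
  \qquad
  D_kG=\frac{G_{4k-2}-G_{4k}+\tfrac12(G_{4k+1}-G_{4k-3})}{2\mu\delta}.
\end{equation}
We apply the linear functional $D_k$ to any function of position and time by
sampling it on the same schedule.

\begin{thm}[Noise-Free Error]\label{thm:clean}
In the setting above, let $h^3<\delta$, and put
\[
  b=\frac{f^c\,T'''(t_0)\,h^3}{2\mu\delta},\qquad
  C=\frac{L_3}{6}+\frac{4N+1}{\mu}\Big(M_1L_1+\frac{|f^c|M_4}{2}\Big).
\]
Then
\begin{equation}\label{eq:clean}
  \big\|\grad F-\nabla f(\bx_c)-b\,\bS^{-1}\bar\be\big\|
  \le\kappa C\,(h+\delta^2).
\end{equation}
In particular,
\[
  \|\grad F-\nabla f(\bx_c)\|\le C^*(h+\delta^2),\qquad
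  C^*=\kappa\big(C+\|\bar\be\|\,|b|/h\big).
\]
\end{thm}

The last line is Theorem~1 of \cite{Breckling22}, with the constant made explicit.
If $\bar\be=\bo$, then $C^*=\kappa C$. This involves only the stencil, $|f^c|$,
the derivative bounds, and $1/\mu$. It is therefore uniform in $\delta$ and $h$ as
long as the mean intensity stays away from zero.

The second theorem concerns the noise sum $\eps$, whose natural scale is $a$:
\begin{equation}\label{eq:eps}
  \eps=\frac1N\sum_{k=1}^N(D_k\varsigma)\,\be_k,
  \qquad a=\frac{\sigma}{\mu\delta\sqrt N}.
\end{equation}
This is the sum displayed in Theorem~2 of \cite{Breckling22}, whose variables
$\varsigma_{1,k},\dots,\varsigma_{4,k}$ are our
$-\varsigma_{4k-3}$, $\varsigma_{4k-2}$, $-\varsigma_{4k}$, $\varsigma_{4k+1}$.

\begin{thm}[Size of the Noise Sum]\label{thm:noise}
In the setting above, for every $p\in(0,1)$,
\begin{equation}\label{eq:strong}
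  E\|\eps\|^2\le\tfrac34a^2,\qquad
  \Prob\Big[\|\eps\|\le a\sqrt{2\log(2/p)}\Big]\ge1-p .
\end{equation}
In particular, the two bounds stated in \cite{Breckling22} hold:
\begin{equation}\label{eq:original}
  E\|\eps\|\le\frac{4\sigma}{\mu\delta}\sqrt{\frac nN},\qquad
  \Prob\bigg[\|\eps\|\le\frac{4\sigma}{\mu\delta}
  +\frac{2\sigma}{\mu\delta}\sqrt{\frac{\log(1/p)}N}\bigg]\ge1-p .
\end{equation}
\end{thm}

By \eqref{eq:formula}, the noise in the regression gradient is
\begin{equation}\label{eq:zeta}
  \bzeta:=\grad G-\grad F=\bS^{-1}\eps ,
\end{equation}
so Theorem~\ref{thm:noise} controls it at once through
$\|\bzeta\|\le\kappa\|\eps\|$.

\section{Demonstrations of Sharpness}\label{sec:demos}

Neither $\bar\be$ nor $\bS^{-1}$ appears in \cite{Breckling22}. We now show that
both belong to the scheme, and are not artifacts of our proofs.

\subsection{A Cubic Drift on a Flat Landscape}

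Take $f\equiv1$, $T(t)=1+(t-t_0)^3$, and $\delta=2h^3$. We may choose
$L_1=L_3=M_4=0$, so \eqref{eq:clean} gives the error exactly:
\[
  \grad F-\nabla f(\bx_c)=\frac{3}{2\mu}\,\bS^{-1}\bar\be .
\]
As $h\to0$, we have $\mu\to1$ and $h+\delta^2\to0$. Hence no constant $C^*$
independent of $\delta$ and $h$ can serve unless $\bar\be=\bo$. The proof of
Lemma~1 in \cite{Breckling22} misses this term because it bounds the drift by a
multiple of $h^4|T^{(4)}|/\delta$, which vanishes here.

For the planar stencil of \cite[Figure~2]{Breckling22}, with directions at
$0^\circ$, $60^\circ$, and $120^\circ$, the error above has norm $2/\mu$. Visiting
the second pair in the opposite order gives $\bar\be=\bo$ and removes the error
without any additional readings.

\subsection{The Noise After Regression}

The factor $\kappa$ obtained from \eqref{eq:zeta} can be lowered to $\sqrt\kappa$
in the original bounds, and this is best possible to within a factor of two.

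\begin{prop}[Size of the Regression Noise]\label{prop:reg}
In the setting of Section~\ref{sec:scheme}, both bounds in \eqref{eq:original}
hold with $\bzeta/\sqrt\kappa$ in place of $\eps$. With $2\bzeta/\sqrt\kappa$ in
place of $\eps$, the second bound fails for all sufficiently small $p$.
\end{prop}

Since $\kappa\ge n$, the second bound in \eqref{eq:original} is false for $\bzeta$
itself on every stencil in dimension $n\ge4$. Theorem~2 of \cite{Breckling22} must
therefore be read as a statement about the sum it displays, or else be rescaled.

\section{Conclusions}\label{sec:conclusions}

The accuracy of the amplitude-correcting gradient can be read off the four weights
of $D_k$. In position they form a central difference, and in time they form a
third difference. Their squares, added over the schedule, bound the noise. These
facts give the inequalities of \cite{Breckling22} for the noise-free error and for
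the noise sum, with explicit constants. They also suggest two rules for building a
stencil. The pairs should be oriented so that the directions sum to zero, which
cancels cubic drift of the baseline. The directions should also be spread
isotropically, which minimizes $\kappa$.

\appendix
\section{Proofs of the Accuracy Estimates}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Apply $D_k$ to each term of the identity
\[
  F=\mu f+(T-\mu)(f-f^c)+f^c(T-\mu).
\]
\begin{enumerate}
\item On $\mu f$, it is the central difference of $f$ along $\be_k$. By Taylor's
theorem, this is within $L_3\delta^2/6$ of $\be_k\cdot\nabla f(\bx_c)$.

\item The second term vanishes at $\bx_c$ and has size at most
$M_1\tau\cdot L_1\delta$ at the two outer points. It contributes at most
$M_1L_1\tau/\mu$ in absolute value.

\item On the third term, $D_k$ is a third difference. With $s=t_{4k-1}$,
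\[
  T(s-h)-T(s+h)+\tfrac12\big(T(s+2h)-T(s-2h)\big)=h^3T'''(\xi)
\]
for some $\xi\in\mathcal{T}$. (This holds for cubics by inspection, and by Rolle's
theorem the cubic interpolating $T$ at the four nodes has third derivative
$T'''(\xi)$ for some $\xi$.) The contribution is $f^ch^3T'''(\xi)/(2\mu\delta)$,
which is within $|f^c|M_4\tau/(2\mu)$ of $b$ because $h^3<\delta$.
\end{enumerate}
Thus $D_kF=\be_k\cdot\nabla f(\bx_c)+b+\rho_k$ with $|\rho_k|\le C(h+\delta^2)$,
and \eqref{eq:formula} gives
\[
  \grad F=\nabla f(\bx_c)+b\,\bS^{-1}\bar\be
  +\bS^{-1}\frac1N\sum_{k=1}^N\rho_k\be_k .
\]
The last term has norm at most $\kappa C(h+\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Collect \eqref{eq:eps} by readings, as
$\eps=(2\mu\delta N)^{-1}\sum_j\varsigma_j\bw_j$. The nonzero weights $\bw_j$ are
among the $2N$ vectors $\pm\be_k$, the $N-1$ vectors $(\be_k-\be_{k+1})/2$, and
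the two vectors $-\be_1/2$ and $\be_N/2$. Their squared norms total at most $3N$.
Since the $\varsigma_j$ are independent,
\[
  v:=E\|\eps\|^2\le\frac{3N\sigma^2}{(2\mu\delta N)^2}=\tfrac34a^2 .
\]
Each coordinate of $\eps$ is a centered Gaussian, so $\|\eps\|^2=\sum_iv_iZ_i^2$,
where $v_i\ge0$, $\sum_iv_i=v$, and the $Z_i$ are standard normal. They need not
be independent. By convexity of the exponential,
\[
  E\exp\Big(\frac{3\|\eps\|^2}{8v}\Big)
  \le\sum_i\frac{v_i}{v}\,E\,e^{3Z_i^2/8}
  =\frac1{\sqrt{2\pi}}\int_\R e^{-z^2/8}\,dz=2 .
\]
By Markov's inequality, $\|\eps\|^2\le\frac83v\log(2/p)\le2a^2\log(2/p)$ with
probability at least $1-p$. This proves \eqref{eq:strong}. The bounds
\eqref{eq:original} follow, because $E\|\eps\|\le\sqrt v\le4a\sqrt n$ and
$\sqrt{2\log(2/p)}\le4\sqrt N+2\sqrt{\log(1/p)}$.
\end{proof}

The count above allows for the center reading shared by consecutive pairs. If all
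the $\varsigma_{i,k}$ are instead taken to be independent, as in
\cite{Breckling22}, the squared weights total $5N/2$ and the same proof applies.

Both theorems are now proved. It remains to verify the supplementary result of
Section~\ref{sec:demos}.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For a unit vector $\bu$, put $c_k=\bu^T\bS^{-1}\be_k$ and $c_0=c_{N+1}=0$, so that
$\sum_kc_k^2=N\bu^T\bS^{-1}\bu>0$. The weights listed above give
\[
  E(\bu\cdot\bzeta)^2
  =\frac{a^2}{4N}\bigg(2\sum_{k=1}^Nc_k^2
  +\frac14\sum_{k=0}^N(c_k-c_{k+1})^2\bigg).
\]
The last sum is positive and at most $4\sum_kc_k^2$. Hence the largest directional
variance $\lambda=\max_\bu E(\bu\cdot\bzeta)^2$ satisfies
\[
  \tfrac12\kappa a^2<\lambda\le\tfrac34\kappa a^2 .
\]

In the principal axes of its covariance, $\bzeta$ has independent centered
Gaussian coordinates of variance at most $\lambda$. Therefore
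$E\|\bzeta\|\le\sqrt{n\lambda}\le a\sqrt{\kappa n}$ and
$E\exp\big(3\|\bzeta\|^2/(8\lambda)\big)\le2^n$. By Markov's inequality, with
probability at least $1-p$,
\[
  \frac{\|\bzeta\|}{\sqrt\kappa}\le a\sqrt{2n\log2+2\log(1/p)}
  \le r_p:=4a\sqrt N+2a\sqrt{\log(1/p)} .
\]
As $r_p$ is the threshold in \eqref{eq:original}, this proves the first claim.

For the second, choose $\bu$ attaining $\lambda$. The normal tail satisfies
$\log\Prob[\bu\cdot\bzeta>x]\sim-x^2/(2\lambda)$ as $x\to\infty$. Hence, as
$p\to0$,
\[
  \Prob\big[2\|\bzeta\|/\sqrt\kappa>r_p\big]
  \ge\Prob\big[\bu\cdot\bzeta>\tfrac12\sqrt\kappa\,r_p\big]
  =p^{\,\kappa a^2/(2\lambda)+o(1)} .
\]
Since $\kappa a^2/(2\lambda)<1$, this exceeds $p$ for all sufficiently small $p$.
\end{proof}

\end{document}
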